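# Lexinvariant Language Models Converge by the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexinvariant language model gives a text the same probability however its symbols are renamed. Huang et al. proved that such a model can still predict nearly as well as the true language, once the context is long. Their proof controls an auxiliary divergence and then converts it to $L_1$ distance, and so does the shorter proof available from the theory of Bayesian sequence prediction. We show that this detour is unnecessary. First, we normalize the pointwise maximum and minimum of the two next-token distributions, which gives an exact identity involving the $L_1$ errors themselves. Second, we apply the inequality of arithmetic and geometric means (AM–GM) to this identity. The resulting proof takes a few lines and uses no divergence, martingale, or regret bound. It gives the full theorem, with $\epsilon^{-2}$ in place of $\epsilon^{-4}$ in the context length, and its failure probability decays at the best possible exponential rate.

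## 1 Introduction

A language model ordinarily knows which symbol is which. A *lexinvariant* model, introduced by Huang et al. [3], gives up this knowledge: it must score `noon` and `deed` equally, because one is a renaming of the other. However, little is lost in the long run. The main theorem of [3] concerns the average of an arbitrary language distribution over all renamings of its $d$ symbols. With probability greater than $1-\delta$, this model has mean next-token $L_1$ error at most $\epsilon$ over a context of length $T\ge \frac{d}{\epsilon^4}\operatorname{polylog}(d,\frac1\epsilon,\frac1\delta)$.

How much machinery does this fact need? The original proof has five lemmas and combines smoothing, a regret bound for multiplicative weights, Azuma's inequality, and Pinsker's inequality. The simplest earlier route we know is considerably shorter. It takes a bound of Hutter and Muchnik [4] on the exponential moment of a sum of Hellinger distances, and translates it into $L_1$ distance.

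We give a proof that works with the $L_1$ error from the start. If two distributions are at $L_1$ distance $2\tau$, then their pointwise maximum has mass $1+\tau$ and their pointwise minimum has mass $1-\tau$. Moreover, the maximum and minimum have the same product as the original pair. Multiplying these equalities along a text gives an exact identity, and AM–GM turns the identity into the theorem.

The contribution is the proof. The improved context length also follows from [4], as we explain in Section 3.

## 2 Lexinvariant Language Model

Let $\mathcal V$ be a vocabulary of $d$ symbols. Only the first $T$ tokens of a text matter here, so we take a language model to be a probability distribution $p$ on $\mathcal V^T$. We write $x=(x_1,\dots,x_T)$ and $x_{<t}=(x_1,\dots,x_{t-1})$. Logarithms are natural.

Every language model factors into next-token distributions, $p(x)=\prod_t p(x_t\mid x_{<t})$, where the distribution after a prefix of probability zero may be fixed arbitrarily. Conversely, any choice of a next-token distribution for each prefix defines a language model by this product.

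A model is lexinvariant if its probabilities are unchanged when one permutation of $\mathcal V$ is applied to every token. The lexinvariant model associated with $p$ is

$$p'(x)=\frac1{d!}\sum_{\pi}p\big(\pi^{-1}(x_1),\dots,\pi^{-1}(x_T)\big),$$

where $\pi$ ranges over the permutations of $\mathcal V$.

### 2.1 Convergence of Next-Token Predictions

The quantity to be bounded is the mean prediction error along a text,

$$L(x)=\frac1T\sum_{t=1}^T\big\|p(\cdot\mid x_{<t})-p'(\cdot\mid x_{<t})\big\|_1 .$$

If $p(x)>0$, then every prefix of $x$ has positive probability under both models, so the arbitrary choices above do not affect $L(x)$.

A small example shows the mechanism. Let $\mathcal V=\{a,b\}$, and suppose that $p$ predicts $(\frac34,\frac14)$ for the first token. Then $p'$ predicts $(\frac12,\frac12)$. The pointwise maximum and minimum are multiples of probability vectors:

$$\big(\tfrac34,\tfrac12\big)=\tfrac54\big(\tfrac35,\tfrac25\big),\qquad \big(\tfrac12,\tfrac14\big)=\tfrac34\big(\tfrac23,\tfrac13\big).$$

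Whichever token appears, the product of its probabilities under $p$ and $p'$ is exactly $\frac54\cdot\frac34=\frac{15}{16}$ times the product of its probabilities under the two new vectors. Every disagreement between $p$ and $p'$ costs such a factor, and the factors accumulate along the text.

**Theorem 2.1.** *Let $x$ be drawn from any language model $p$ over $d$ symbols. For every $T\ge1$ and $0<\epsilon<2$,*

$$\Pr[L(x)>\epsilon]\le\sqrt{d!}\,\Big(1-\frac{\epsilon^2}{4}\Big)^{T/2}.$$

*In particular, for $0<\delta<1$, we have $L(x)\le\epsilon$ with probability greater than $1-\delta$ whenever*

$$T\ge\frac4{\epsilon^2}\Big(\log d!+2\log\frac1\delta\Big).\tag{1}$$

This contains Theorem 2.1 of [3], which assumes $0<\epsilon,\delta<\frac12$. In that range $4/\epsilon^2<1/\epsilon^4$. Since also $\log d!\le d\log d$, condition (1) holds for every

$$T\ge \frac d{\epsilon^4}\Big(\log d+2\log\frac1\delta\Big).$$

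As in [3], nothing is assumed about $p$, and no constant depends on it.

The full proof is in Appendix A. In outline, the normalized maxima and minima define two new language models $u$ and $v$. On a text with large mean error, $p(x)p'(x)$ is exponentially smaller than $u(x)v(x)$. But $p'(x)$ is at least $p(x)/d!$. So, up to a factor $\sqrt{d!}$, the probability $p(x)$ is exponentially smaller than the average of $u(x)$ and $v(x)$, and that average has total mass one.

### 2.2 Sharpness of the Exponential Rate

The base of the exponential in Theorem 2.1 cannot be lowered, even for independent tokens over two symbols.

**Proposition 2.2.** *Let $0<\epsilon<2$ and $0<c<\sqrt{1-\epsilon^2/4}$. There is an i.i.d. language over two symbols for which $\Pr[L(x)>\epsilon]>c^T$ for all sufficiently large $T$.*

We prove this in Appendix B. It is not used in the proof of Theorem 2.1.

## 3 Comparison with Existing Proofs

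The relevant baseline is the Hellinger route, so we spell it out. Write $p_t$ and $p'_t$ for the two next-token distributions at position $t$, and let $h_t=\sum_a\big(\sqrt{p_t(a)}-\sqrt{p'_t(a)}\big)^2$. The route has five steps:

1. Show that $\sum_a\sqrt{p_t(a)p'_t(a)}\le e^{-h_t/2}$.
2. Normalize $\sqrt{p_tp'_t}$ into a language model, and use the dominance $p\le d!\,p'$ to obtain $\mathbb E\exp(\frac12\sum_t h_t)\le\sqrt{d!}$.
3. Apply Markov's inequality.
4. Show that $\|p_t-p'_t\|_1^2\le4h_t$, by Cauchy–Schwarz over the vocabulary.
5. Pass from squared errors to the mean error, by Cauchy–Schwarz over positions.

Steps 1–3 are Lemma 4 of [4] and the discussion after it. Steps 4 and 5 are standard. Together they give the same context length (1).

Our proof keeps the normalization idea of step 2, with two auxiliary models instead of one. The gain is that our normalizing constants are exactly $1\pm\frac12\|p_t-p'_t\|_1$. There is thus no second distance to define, and no inequality leading into it (step 1) or out of it (step 4). What remains is to apply AM–GM to a fixed text and sum over the bad texts. Table 1 summarizes the comparison.

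| | Huang et al. [3] | Hellinger route [4] | This paper |
|---|---|---|---|
| Intermediate divergence | Kullback–Leibler | Hellinger | none |
| Auxiliary models | smoothed $p$ and $p'$ | normalized geometric mean | normalized maximum and minimum |
| Estimates at each position | bounds on log-ratios, Jensen, Pinsker | steps 1 and 4 | none |
| Estimates over the text | Hedge regret, Azuma, Cauchy–Schwarz | dominance, Markov, Cauchy–Schwarz | dominance, AM–GM |
| Dependence of $T$ on $\epsilon$ | $\epsilon^{-4}$, up to logarithms | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

*Table 1: Ingredients of the three proofs.*

## 4 Related Work

### 4.1 Lexinvariance

The model $p'$ and its convergence theorem are due to Huang et al. [3]. They treat the permutations as experts and identify $p'$ with the Hedge algorithm of Freund and Schapire [2]. We use none of their lemmas.

### 4.2 Bayesian Sequence Prediction

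That a mixture predicts well because it dominates the true distribution is the idea behind Solomonoff's error bound [6]. A qualitative predecessor is the merging theorem of Blackwell and Dubins [1]. The closest work to ours is that of Hutter and Muchnik [4]. They credit Vovk [8] with the device of normalizing a combination of two predictions at each step, and we borrow this device. Vovk [9, Theorem 2] also proves an exact identity that relates two betting strategies to a sum of $\alpha$-divergences. Our identity (2) is an analogue for total variation. Lattimore, Hutter, and Sunehag [5] give high-probability bounds for the cumulative Kullback–Leibler error.

### 4.3 Inequalities for Total Variation

Writing a product of two densities as their maximum times their minimum is classical. It is the first step in the textbook proof of Le Cam's inequality between total variation and Hellinger distance [7, Lemma 2.3]. Using the sharp form of that inequality inside the argument of [4] would also give the tail bound of Theorem 2.1. Our step is to make the maximum and minimum into language models themselves, which removes the need for both Le Cam's inequality and the Hellinger bound. We are not aware of an earlier proof that does this.

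## 5 Conclusion

We proved the convergence theorem for lexinvariant language models from one identity and AM–GM, with explicit constants and the optimal exponential rate. The permutations enter only through the bound $p\le d!\,p'$. The same proof therefore applies to any prior on renamings that gives the identity weight $w>0$, with $1/w$ in place of $d!$.

## Appendix A: Convergence Proof

**Theorem 2.1 (restated).** *For $x$ drawn from $p$, $T\ge1$, and $0<\epsilon<2$, we have $\Pr[L(x)>\epsilon]\le\sqrt{d!}\,(1-\epsilon^2/4)^{T/2}$. Under condition (1), this bound is less than $\delta$.*

*Proof.* For a prefix $y$, let $\tau(y)=\frac12\|p(\cdot\mid y)-p'(\cdot\mid y)\|_1\in[0,1]$. The maximum and minimum of two numbers $r,s$ are $\frac{r+s}2\pm\frac{|r-s|}2$. Hence the pointwise maximum and minimum of $p(\cdot\mid y)$ and $p'(\cdot\mid y)$ have masses $1\pm\tau(y)$, and we can write

$$\begin{aligned}
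\max\{p(a\mid y),\,p'(a\mid y)\}&=(1+\tau(y))\,u(a\mid y),\\
\min\{p(a\mid y),\,p'(a\mid y)\}&=(1-\tau(y))\,v(a\mid y)
\end{aligned}$$

for probability distributions $u(\cdot\mid y)$ and $v(\cdot\mid y)$ on $\mathcal V$. (If $\tau(y)=1$, any $v(\cdot\mid y)$ works.) These next-token distributions define language models $u$ and $v$.

Fix $x\in\mathcal V^T$ and put $\tau_t=\tau(x_{<t})$. Since $rs=\max\{r,s\}\min\{r,s\}$, multiplying along $x$ gives

$$p(x)\,p'(x)=u(x)\,v(x)\prod_{t=1}^T(1+\tau_t)\prod_{t=1}^T(1-\tau_t).\tag{2}$$

The left side is at least $p(x)^2/d!$, because the identity permutation alone contributes $p(x)/d!$ to $p'(x)$. On the right side, apply AM–GM to $u(x)v(x)$ and to each of the two products. The $\tau_t$ have mean $L(x)/2$, so

$$\frac{p(x)^2}{d!}\le\Big(\frac{u(x)+v(x)}2\Big)^2\Big(1+\frac{L(x)}2\Big)^T\Big(1-\frac{L(x)}2\Big)^T.$$

Thus every $x$ with $L(x)>\epsilon$ satisfies

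$$p(x)\le\sqrt{d!}\,\Big(1-\frac{\epsilon^2}4\Big)^{T/2}\,\frac{u(x)+v(x)}2 .$$

Summing over these $x$ proves the bound, since $(u+v)/2$ has total mass one. Finally, $1-\epsilon^2/4<e^{-\epsilon^2/4}$, so the bound is less than $\sqrt{d!}\,e^{-\epsilon^2T/8}$, which is at most $\delta$ under (1). ∎

## Appendix B: Sharpness Proof

*Proof of Proposition 2.2.* Choose $\theta\in(\epsilon/2,1)$ with $\sqrt{1-\theta^2}>c$. Let $p$ emit independent tokens, equal to $a$ with probability $\frac{1+\theta}2$ and to $b$ with probability $\frac{1-\theta}2$. Then $p'$ is the equal mixture of $p$ and the model with $a$ and $b$ swapped.

After a prefix with $k$ more $b$'s than $a$'s, the swapped model has posterior weight

$$w_k=\Big(1+\Big(\frac{1-\theta}{1+\theta}\Big)^k\Big)^{-1},$$

and the next-token $L_1$ error is $2\theta w_k$. Since $w_k$ increases to $1$, we can fix an integer $K\ge 0$ with $2\theta w_K>\epsilon$.

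For large $T$, write $T=k+2m$ with $k\in\{K,K+1\}$. Consider the texts consisting of $k$ copies of $b$ followed by a word that has $m$ copies of each letter and no prefix with more $a$'s than $b$'s. On such a text, each of the last $2m$ predictions has error at least $2\theta w_K$. Hence $L(x)\ge\frac{2m}T\cdot2\theta w_K>\epsilon$ once $T$ is large.

The number of these texts is the Catalan number $\frac1{m+1}\binom{2m}m\ge 4^m/(T+1)^2$. Each has probability $\big(\frac{1-\theta}2\big)^k\big(\frac{1-\theta^2}4\big)^m$. Therefore

$$\Pr[L(x)>\epsilon]\ge\Big(\frac{1-\theta}2\Big)^{K+1}\frac{(1-\theta^2)^{T/2}}{(T+1)^2},$$

which exceeds $c^T$ for all sufficiently large $T$. ∎
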